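# Degree-Independent Throughput Versus Complexity Tradeoffs in Geometric Wireless Networks with Secondary Interference and Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar and Ray showed that, in geometric networks, any fraction $1-\epsilon$ of the maximum throughput region can be attained with a computation time that depends only on $\epsilon$ and the maximum node degree. Later policies attain the whole region with constant overhead, but rely on static channels. In this paper we remove the dependence on the degree for geometric and quasi-geometric networks under secondary interference, while allowing every channel to change in every slot. The channels are i.i.d. across slots and have integer rates at most $c$. They may be correlated across links, provided the set of links at their peak rates stochastically dominates an independent sample of density $p$. Using preconfigured local topology and a busy tone that does not fade, our policy attains the fraction $1-\epsilon$ with a computation time of $(2c/p)^{O(1/\epsilon^2)}$ per slot. We then prove a converse for control messages that are subject to collisions. Specifically, for geometric networks with ON/OFF channels, $p\le0.9$ and small $\epsilon$, the optimal worst-case computation time is $(1/p)^{\Theta(1/\epsilon^2)}$. The policy extends to multi-hop sessions with fixed routes.

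## I. INTRODUCTION

A scheduling policy for a wireless network is judged by the traffic it can carry and by the time it needs to decide which links transmit. Sarkar and Ray [15] used graph partitioning to trade one against the other. For geometric graphs under secondary interference, their Theorem 5 attains a fraction $1-\epsilon$ of the maximum throughput region in time $O(\Delta^2/\epsilon^2)$ per slot, where $\Delta$ is the maximum node degree. This time does not grow with the area of the network, but it does grow with the density.

When channels are static, a good schedule remains good for many slots. It can be found slowly, and later work has used this to eliminate the tradeoff (Section II). Fading restores the difficulty. The best schedule now depends on channel states that last for one slot and are scattered over many nodes. The natural question is whether the time needed to exploit them must grow with the density.

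We first show that it need not (Section IV). We consider geometric and quasi-geometric graphs under secondary interference. Channels are i.i.d. across slots with integer rates at most $c$, and the links at their peak rates contain an independent sample of density $p$. No other restriction is placed on correlations across links. We attain the fraction $1-\epsilon$ in time $(2c/p)^{O(1/\epsilon^2)}$. The policy knows $p$, the peak rates, a bound on the arrivals per slot and the local topology. It knows neither the arrival rates nor the channel distribution, and it signals only through a reliable busy tone.

We next show that the exponent is optimal when control messages can collide (Section V). For independent ON/OFF channels with ON probability $p\le 0.9$ and small $\epsilon$, some geometric network requires time $(1/p)^{\Omega(1/\epsilon^2)}$. This holds even with unlimited message lengths, computing power, and knowledge of the past. Finally, we extend the policy to multi-hop sessions (Section VI).

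Under such fading, existing methods attain (a) the fraction $1-\epsilon$ in a time that grows with $\Delta$, for instance $(\Delta/\epsilon)^{O(1/\epsilon^2)}$ when the policy GGPIS of [15] is run on channel-dependent weights, (b) a fixed fraction through greedy scheduling [8], or (c) the whole region when all links interfere with one another [10]. We know of no earlier policy for these networks that attains an arbitrary fraction in degree-independent time under fading. For static channels our time reduces to an absolute constant, so our theorem contains that of [15]. Our bound on queue lengths does depend on $\Delta$, and we make no claim about primary interference.

The design is as follows. As in [15], shifted grids divide the network into components. However dense a component is, only $O(1/\epsilon^2)$ of its links can transmit together. Each component slowly prepares a list of schedules that are optimal for fictitious channels, which are deliberately worse than the real ones. We prove that a list whose length is independent of the number of links contains the optimum for the real channels with high probability. In each slot, links veto the listed schedules that they cannot support, and the best survivor is used.

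## II. RELATED LITERATURE

Tassiulas and Ephremides [18] proved that maximum weight scheduling attains the maximum throughput region, and our stability proofs use their quadratic Lyapunov function. Tassiulas [17] showed that the search for a schedule can be spread over many slots, and Yi et al. [19] studied the resulting exchange of complexity for delay. We prepare our lists in this gradual way.

For static channels, Sanghavi et al. [14] attained any desired fraction under primary interference with overhead independent of the network size. Carrier sensing policies [7], [13], [16] attain the entire region. Jung and Shah [9] used partitioning to control delay. These guarantees rely on link weights that change slowly, whereas under fading the weight of a link is its queue length times its current rate.

For fading channels, Joo et al. [8] obtained a guaranteed fraction through a distributed greedy policy, and Li and Eryilmaz [10] treated complete interference graphs. The literature on stochastic matching [1], [2], [20] finds sparse subgraphs that preserve large matchings under independent edge failures. Censor-Hillel et al. [3] used such subgraphs in distributed algorithms whose round complexity is independent of the degree. The idea of collecting optimal solutions of sampled instances comes from that literature [2]. Its results concern matchings, that is, primary interference.

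The closest combinatorial result is due to Lovett, Wu and Zhang [11]. They showed that a decision list of width $r$ is approximated on uniformly random inputs, to any fixed error, by a list of $2^{O(r)}$ rules. Our Lemma 3 is a monotone relative of their theorem, in which one sampling rule serves every input distribution that dominates a product measure. It rests on a known inequality for monotone events [5, Theorem 2.38], which Goemans and Vondrák [4] used to cover random minimum spanning trees.

Our partition is the shifting technique of [6], applied as in [15]. In the lower bound, the encoding of inequalities by small displacements of points comes from the grid tiling reductions of Marx and Sidiropoulos [12]. We arrange these inequalities in cycles and combine them with a probing argument, which gives a bound free of complexity assumptions.

## III. SYSTEM MODEL

The network is a graph $G=(V,E)$ with $N$ links and maximum degree $\Delta$, whose nodes lie in the plane. For $\iota\in(0,1]$, it is *$\iota$-quasi-geometric* if nodes at distance less than $\iota D$ are neighbors and nodes at distance at least $D$ are not. It is *geometric* if $\iota=1$. Under *secondary interference*, two links interfere if they share a node or if an end node of one is a neighbor of an end node of the other. Let $\mathcal X$ be the collection of *independent* sets, that is, sets of pairwise non-interfering links.

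Time is slotted. Link $l$ has a peak rate $c_l\in\{1,\dots,c\}$. In slot $t$ it has a rate $S_l(t)\in\{0,\dots,c_l\}$, which only its end nodes can read. The vectors $S(t)$ are i.i.d. The channels are *ON/OFF* if $c=1$.

**Definition 1:** For $p\in(0,1]$, the channels are *$p$-reliable* if $S(t)$ can be coupled with a random set $B\subseteq E$, containing each link independently with probability $p$, so that $S_l(t)=c_l$ for all $l\in B$.

This holds if each link is at its peak with conditional probability at least $p$, given the rates of the links preceding it in some order. Independent fading with peak probabilities at least $p$ is a special case. The channels of [15] correspond to $c=p=1$.

Each link has a designated sender, which holds its queue $Q_l(t)$. Two-way traffic is covered in Section VI. The arrival vectors $A(t)$ are i.i.d., independent of the channels, and satisfy $A_l(t)\le\alpha$. Their mean is the arrival rate vector. A transmission succeeds only if no interfering link transmits. If $\sigma_l(t)\le S_l(t)$ is the service that link $l$ successfully offers, then
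$$Q_l(t+1)=(Q_l(t)-\sigma_l(t))^++A_l(t),\qquad Q(0)=0.$$
A queue thus changes by at most $b=\max(\alpha,c)$ per slot.

**Definition 2:** The network is *stable* if, for some finite $\Gamma$, almost surely $\limsup_n \frac1n\sum_{t<n}Q_l(t)\le\Gamma$ for all $l$.

The *maximum throughput region* $\Lambda$ consists of the arrival rate vectors for which some policy is stable. A policy *attains the fraction* $1-\epsilon$ if it is stable whenever the arrival rate vector lies in $(1-\epsilon)\Lambda$.

For $w\ge0$, let $\Phi(w)=\mathbb E\max_{X\in\mathcal X}\sum_{l\in X}w_lS_l(t)$. Since queues have bounded increments, stability forces $Q(t)/t\to0$, so the long-run expected departure rates equal the arrival rates. The expected $w$-weighted number of departures in any slot is at most $\Phi(w)$. Hence
$$w\cdot\lambda\le\Phi(w)\qquad\text{for all }\lambda\in\Lambda,\ w\ge0. \tag{1}$$

We now specify how time is charged. Each slot begins with $\tau$ control mini-slots, and $\tau$ is the *computation time*. In a mini-slot a node performs $O(1)$ elementary operations: arithmetic on counters, memory accesses, random draws, or reading the state of one of its links. It also either sends or listens. A listener learns whether none, one or several of its neighbors are sending, and receives the message if there is exactly one. Control signals do not fade.

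Nodes share a clock. They are configured in advance with $\epsilon,\iota,p,\alpha$ and a static description of the components to which they belong (Section IV-A), including the peak rates. All work that depends on queues or current channels is charged, including work spread over several slots.

## IV. A POLICY FOR APPROXIMATING THE MAXIMUM THROUGHPUT REGION IN A TIME INDEPENDENT OF THE DEGREE

We describe the partition (Section IV-A), prove that short lists of schedules suffice (Section IV-B), implement the policy (Section IV-C), and obtain its guarantees (Section IV-D).

### A. Partitioning the Network

Fix an integer $k\ge2$ and let $r=\lceil 2k/\iota\rceil^2$. For $j=0,\dots,k-1$, obtain $G^{(j)}$ by deleting each node $(x,y)$ for which $\lfloor x/D\rfloor$ or $\lfloor y/D\rfloor$ equals $j$ modulo $k$. For a connected component $C$ of $G^{(j)}$, define $\Phi_C$ like $\Phi$, using only the links of $C$.

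**Lemma 1:** (a) Nodes in different components of $G^{(j)}$ are not neighbors in $G$, so links in different components do not interfere.

(b) Each component has diameter less than $2r$, and its independent sets have at most $r$ links.

(c) For all $w\ge0$,
$$\frac1k\sum_{j=0}^{k-1}\ \sum_{C\text{ of }G^{(j)}}\Phi_C(w)\ge(1-4/k)\,\Phi(w).$$

*Proof:* Part (a) holds because $G^{(j)}$ is an induced subgraph.

No link jumps over a deleted strip, so a component lies in a square of side $kD$. Cover this square by $r$ small squares of side $\iota D/2$. The nodes in a small square are pairwise neighbors. Each small square therefore contains at most two nodes of a shortest path, and end nodes of at most one link of an independent set. This proves (b).

Each node is deleted for at most two values of $j$, and so each link is lost for at most four. Restricting the maximizing set in the definition of $\Phi$ to the components gives (c). ∎

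### B. Short Lists of Schedules

Fix a component $C$ and weights $w\ge0$ on its links. A *plan* is an integer vector $s$ with $0\le s_l\le c_l$ whose support is an independent set of $C$. Order the plans by nonincreasing weight $w\cdot s$, breaking ties by a fixed rule. For a rate vector $y$, let $\mathrm{best}(y)$ be the first plan $s$ with $s\le y$. Then $\mathbb E[w\cdot\mathrm{best}(S)]=\Phi_C(w)$, and
$$s\le y\le y'\ \text{ and }\ \mathrm{best}(y')=s\quad\Longrightarrow\quad\mathrm{best}(y)=s. \tag{2}$$

A *$\rho$-sample* is a fictitious rate vector $Z$ with independent coordinates. Each $Z_l$ is $0$ with probability $1-\rho$ and is otherwise uniform on $\{1,\dots,c_l\}$.

We need the following known inequality [4], [5], whose short proof we include.

**Lemma 2:** Let $\mathcal D$ be a family of subsets of a finite set, closed under taking subsets. Let $f(x)$ be the probability that a random subset, omitting each element independently with probability $x$, lies in $\mathcal D$. Then $f$ is nondecreasing, and $f(x^a)\le f(x)^a$ for $a\ge1$.

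*Proof:* Monotonicity is immediate. For the inequality, use induction on the size of the ground set, the empty case being trivial. Conditioning on one element gives $f(x)=xu+(1-x)v$ with $u\ge v$. By the induction hypothesis,
$$f(x^a)\le x^au^a+(1-x^a)v^a=v^a+(xu)^a-(xv)^a\le\big(v+x(u-v)\big)^a .$$
The last step uses convexity: $z^a$ increases at least as much over an interval of length $x(u-v)$ starting at $v$ as over one starting at $xv$. ∎

The next lemma is the key to our guarantees.

**Lemma 3:** Let $S$ be $p$-reliable. Let $\rho\in(0,1)$ and $a\in(1,2]$ satisfy $(1-\rho)^a\ge1-p$. If $Z^1,\dots,Z^m$ are $\rho$-samples, independent of each other and of $S$, then
$$\mathbb P\big(\mathrm{best}(S)\notin\{\mathrm{best}(Z^1),\dots,\mathrm{best}(Z^m)\}\big)\le(c/\rho)^{2r}\,m^{1-a}.$$

The intuition is that a plan is best when it is supported and every earlier plan fails. Support involves at most $r$ links, so its probability under a sample is bounded below regardless of the size of $C$. Failure of the earlier plans may be very unlikely, but worsening the channels raises its probability from $x$ to at least $x^{1/a}$. Rare optima are therefore heavily over-represented among the samples.

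*Proof:* Let $\mu(s)=\mathbb P(\mathrm{best}(S)=s)$ and $\nu(s)=\mathbb P(\mathrm{best}(Z^1)=s)$. Fix a plan $s$ with support $I$. For a set $F$ of links of $C$ disjoint from $I$, let $s^F$ equal $s$ on $I$, the peak rates on $F$, and $0$ elsewhere. By (2), the family
$$\mathcal D=\{F:\mathrm{best}(s^F)=s\}$$
is closed under taking subsets. Let $f$ be its function from Lemma 2.

Let $B$ be the set in Definition 1, restricted to $C$. If $\mathrm{best}(S)=s$, then $s\le s^{B\setminus I}\le S$, so $B\setminus I\in\mathcal D$ by (2). Thus
$$\mu(s)\le f(1-p)\le f\big((1-\rho)^a\big)\le f(1-\rho)^a .$$

Conversely, suppose that $Z^1$ equals $s$ on $I$ and that $F=\mathrm{supp}(Z^1)\setminus I$ lies in $\mathcal D$. Then $s\le Z^1\le s^F$, so $\mathrm{best}(Z^1)=s$ by (2). The two conditions are independent and $|I|\le r$, which gives
$$\nu(s)\ge(\rho/c)^rf(1-\rho).$$

Hence $\mu(s)\le(c/\rho)^{2r}\nu(s)^a$ for every plan. Since $x^{a-1}e^{-x}\le1$ for $x\ge0$, the probability in the lemma is
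$$\sum_s\mu(s)(1-\nu(s))^m\le(c/\rho)^{2r}\sum_s\nu(s)\,\nu(s)^{a-1}e^{-m\nu(s)}\le(c/\rho)^{2r}m^{1-a}.\qquad∎$$

### C. The Policy and Its Distributed Implementation

Each component $C$ has a master node and divides time into epochs of $T_C$ slots, where $T_C$ is a multiple of $k$.

> **LIST-AND-VETO$(k,\rho,m)$**
>
> In slot $t$ the components of $G^{(t\bmod k)}$ are active, and the deleted nodes are silent.
>
> *Preparation, spread over an epoch.* The senders in $C$ read their queue lengths in turn and report them. These are the weights $w$. The master then draws $m$ fresh $\rho$-samples, computes the best plan for each, sorts these plans in the order of Section IV-B, and announces the list $s^1,\dots,s^m$. The list is used throughout the next epoch. No data is sent in the first epoch.
>
> *Selection, in every active slot.* For $i=1,\dots,m$, the sender of any link with $S_l(t)<s^i_l$ vetoes plan $s^i$, and the veto is flooded through $C$. The first plan without a veto is executed. If there is none, $C$ is idle.

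A flood lasts $2r$ mini-slots. Each node that has started it or heard it sends a busy tone in all its remaining mini-slots. By Lemma 1, the tone reaches all of $C$ and no other active component. Collisions are harmless, since listeners only distinguish silence from its absence. A node has at most one link in each plan, so it checks a plan in constant time. Selection therefore takes $O(rm)$ mini-slots.

Preparation also communicates through floods, one bit at a time. As suggested in [15], a sender reports only the change since its previous report, which takes $O(\log(2bT_C))$ bits. Each small square in Lemma 1 contains at most $\Delta+1$ nodes. Exhaustive search for a best plan thus examines at most $(1+c\Delta(\Delta+1))^r$ candidates.

The whole preparation consequently needs at most $Y\log(2bT_C)$ mini-slots, where $Y=m^{O(1)}(2c\Delta)^{O(r)}$. We execute one of them in each active slot. They fit in an epoch if $T_C/k\ge Y\log(2bT_C)$, which holds for a suitable
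$$T_C=O\big(kY\log(2bkY)\big). \tag{3}$$
The computation time, including preparation, is therefore $O(rm)$. The degree affects only the epoch length.

We also use a *blind* variant. The master announces the single plan that is best at the peak rates. There are no vetoes, and each link of that plan transmits at its current rate. The computation time of this variant is $O(1)$.

### D. Throughput Guarantees

**Theorem 1:** Consider an $\iota$-quasi-geometric graph under secondary interference, with $p$-reliable channels. Let $\epsilon\in(0,1)$ and $q=1-p$. The fraction $1-\epsilon$ can be attained with computation time

(a) $(2c/p)^{O(1/(\iota\epsilon)^2)}$ in all cases;

(b) $\exp\big(O\big(q\log(1/q)/(\iota\epsilon)^2\big)\big)$ if $c=1$ and $\epsilon/4\le q\le0.1$;

(c) $O(1)$ if $q\le\epsilon/4$.

The implied constants are absolute. In each case, for fixed $\alpha$, the expected queue length averaged over time and over links is at most $(2c\Delta/p)^{O(1/(\iota\epsilon)^2)}$, independently of $N$.

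The partition and the lists each lose a fraction $\epsilon/4$ of the maximum weight. The reported weights are out of date, but only by a bounded amount, which is negligible when queues are long. To pass from drift to stability we use the following standard fact, proved in the appendix.

**Lemma 4:** Let $X_n\ge0$ be adapted to $(\mathcal F_n)$, with $X_0=0$ and uniformly bounded increments. Suppose that $\mathbb E[X_{n+1}^2-X_n^2\mid\mathcal F_n]\le\beta-\gamma X_n$ for constants $\beta,\gamma>0$. Then $\limsup_n\frac1n\sum_{i<n}X_i\le\beta/\gamma$ almost surely.

*Proof of Theorem 1:* Let $k=\lceil16/\epsilon\rceil$, so that $r=O(1/(\iota\epsilon)^2)$. We first choose the parameters so that, given the reported weights $w$, the service $\sigma$ of an active component satisfies
$$\mathbb E[w\cdot\sigma]\ge(1-\epsilon/4)\,\Phi_C(w). \tag{4}$$
The expectation is over the samples and the current channels.

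Let $W^*$ be the largest weight of a plan. Then $pW^*\le\Phi_C(w)\le W^*$. If $\mathrm{best}(S)$ is in the list, it is the plan executed. Otherwise the loss is at most $W^*$. So (4) holds once the bound in Lemma 3 is at most $p\epsilon/4$.

For (a), take
$$\rho=p/2,\qquad a=2,\qquad m=\big\lceil 4(2c/p)^{2r}/(p\epsilon)\big\rceil .$$

For (b), let $L=\ln(1/q)>2$ and take $\rho=1-eq$ and $a=L/(L-1)$. Then $(1-\rho)^a=q$ and $1/\rho\le e^{2eq}$, so it suffices to take
$$m=\Big\lceil\big(4e^{4eqr}/(p\epsilon)\big)^{L-1}\Big\rceil .$$
Here $\sqrt r\ge32/\epsilon$ and $qr\ge8\sqrt r$. Both $\log r$ and $\log(4/\epsilon)$ are therefore $O(qr)$, and $\log(rm)=O(qrL)$.

For (c), the blind variant gives $\mathbb E[w\cdot\sigma]\ge pW^*\ge(1-\epsilon/4)\Phi_C(w)$.

The stated computation times follow, and it remains to prove stability. Let the arrival rate vector be $(1-\epsilon)\lambda$ with $\lambda\in\Lambda$. Let $T=\max_CT_C$ and $H=kT$. Condition on the history $\mathcal F_t$ before slot $t$, and write $Q=Q(t)$.

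Consider a slot $u$ with $t+2T\le u<t+H$. Every list used in slot $u$ was prepared after time $t$. Its weights satisfy $|w_l-Q_l|\le bH$. Given $\mathcal F_t$ and these weights, its samples and $S(u)$ are independent and have their original distributions, so (4) applies. Replacing $w$ by $Q$ on both sides of (4) costs at most $2b^2H$ per link.

These slots use the $k$ partitions equally often. By Lemma 1(c),
$$
\begin{aligned}
\mathbb E\Big[\sum_{u=t}^{t+H-1}Q\cdot\sigma(u)\,\Big|\,\mathcal F_t\Big]
&\ge H\Big(1-\frac2k\Big)\Big(1-\frac\epsilon4\Big)\Big(1-\frac4k\Big)\Phi(Q)-2Nb^2H^2\\
&\ge H\Big(1-\frac{5\epsilon}8\Big)\Phi(Q)-2Nb^2H^2 .
\end{aligned}\tag{5}
$$

The queue recursion gives, in the Euclidean norm,
$$\|Q(u+1)\|^2-\|Q(u)\|^2\le2Q(u)\cdot(A(u)-\sigma(u))+2Nb^2 .$$
Replacing $Q(u)$ by $Q$ on the right costs at most $2Nb^2H$. Summing over $u$ and using (1) and (5), we obtain
$$\mathbb E\big[\|Q(t+H)\|^2-\|Q\|^2\mid\mathcal F_t\big]\le-\tfrac34\epsilon H\,\Phi(Q)+8Nb^2H^2. \tag{6}$$

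A link interferes with fewer than $2\Delta^2$ others, so $E$ can be split into $2\Delta^2$ independent sets. Hence
$$\Phi(Q)\ge\frac p{2\Delta^2}\sum_lQ_l\ge\frac p{2\Delta^2}\|Q\|. \tag{7}$$
Lemma 4 now applies to $X_n=\|Q(nH)\|$. Queues change by at most $bH$ between these times, so the network is stable.

Finally, take expectations in (6), sum over $t=0,H,2H,\dots$, and use the first inequality in (7). The average expected queue length is then $O(\Delta^2b^2H/(\epsilon p))$. By (3), this has the stated order. ∎

## V. A LOWER BOUND ON THE COMPUTATION TIME IN GEOMETRIC GRAPHS

In this section a policy may use messages of any length, unlimited local computation, and shared randomness. Every node may know the topology, all distributions, and the entire history before the current slot. Only the current channel states must travel over the control channel of Section III.

**Theorem 2:** Let $h\ge2$ be an integer and $p\in(0,1)$. There is a geometric graph under secondary interference, whose links are independently ON with probability $p$, on which every policy attaining the fraction $1-1/(64h)$ has a computation time $\tau$ satisfying
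$$\tau+1\ \ge\ \frac{\min(p,1-p)}{32\,h^2\,2^h}\;p^{-h^2}.$$

The idea is to place many labelled links at each site of a lattice. Interference forces a schedule that serves almost every site to use one label over a large area. With enough labels, some label is ON everywhere. But any particular label is very unlikely to be ON over a large area, and a mini-slot can examine only a few labels.

*Proof:* Let $\epsilon=1/(64h)$ and $D=1$.

*The lattice.* Orient the edges of $\mathbb Z^2$ so that horizontal edges at height $y$ point in direction $(-1)^y$, and vertical edges at abscissa $x$ point in direction $(-1)^x$. A unit square with lower left corner $(x,y)$ is a directed cycle when $x+y$ is odd.

For $0\le u,v<h$, let *face* $(u,v)$ be the unit square with lower left corner $(u+v,\,u-v+1)$. These faces are directed cycles and form an $h\times h$ array. Consecutive faces in a row or column of the array share a corner. Call the corners *sites*. Each site belongs to at most two faces, and there are $J=2h^2+2h\le4h^2$ sites.

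*The network.* Let $n=\lceil p^{-J}\ln(1/\epsilon)\rceil$ and $\eta=1/(20n^2)$. For each site $z=(x,y)$ and *label* $i\in\{1,\dots,n\}$, define
$$P(z,i)=(1+\eta/2)(x,y)+\eta i\,\big((-1)^y,(-1)^x\big).$$
Place two nodes within distance $\eta/10$ of $P(z,i)$, and call the link between them $(z,i)$. Only these labelled links carry traffic.

Nodes at the same site are neighbors. Nodes at distinct sites that are not lattice neighbors are more than $1.2$ apart. For a directed lattice edge $z\to z'$,
$$|P(z',j)-P(z,i)|^2=\big(1+\eta/2+\eta(j-i)\big)^2+\eta^2(i+j)^2 .$$
If $j\ge i$, this is at least $(1+\eta/2)^2$. If $j<i$, it is at most $(1-\eta/2)^2+\eta/5\le(1-\eta/4)^2$. Passing from the points to the nodes changes a distance by at most $\eta/5$. Therefore, for $z\to z'$,
$$\text{a node of }(z,i)\text{ and a node of }(z',j)\text{ are neighbors if and only if }j<i. \tag{8}$$
In particular, the $J$ links with a common label are independent, and $\Delta\le10n$.

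*The traffic.* With probability $1-(1-p^J)^n>1-\epsilon$, some label is ON at every site. A central scheduler that picks such a label uniformly serves each labelled link with probability greater than $(1-\epsilon)/n$, independently across slots. Bernoulli arrivals of rate $(1-\epsilon)/n$ at these links are therefore feasible.

The given policy must then be stable at rate $(1-\epsilon)^2/n$ per labelled link. Its long-run expected number of departures per slot is $(1-\epsilon)^2J>(1-2\epsilon)J$. Each site has at most one departure per slot. So there is a slot in which the expected number of sites without a departure is at most $2\epsilon J\le h/8$. Fix this slot. By Markov's inequality, with probability at least $1/2$, at most $h/4$ sites have no departure.

*A rare label is needed.* Suppose this event occurs. Call a face *intact* if all four of its sites have a departure. By (8), the labels of the successful links are nondecreasing around an intact face, and so they are equal.

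At most $h/2$ faces are not intact. Thus at least $h/2$ rows of the array, and at least one column, consist entirely of intact faces. The column connects these rows, so all of them use the same label.

Call a label *good* if there are at least $h/2$ rows at all of whose sites its links are ON. We have shown that
$$\mathbb P(\text{some link with a good label succeeds})\ge1/2. \tag{9}$$
Such a set of rows contains at least $h^2/2$ faces, and hence at least $h^2$ sites. There are at most $2^h$ sets of rows. For each label $i$, therefore,
$$\mathbb P(i\text{ is good})\le2^hp^{h^2}. \tag{10}$$

*Few labels are examined.* Condition on the history, all random choices of the policy, and the current states of the unlabelled links. The current states of the labelled links remain independent. Each node's action in a mini-slot is now a known function of the state of its own labelled link and of what it has heard in this slot.

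We describe an observer who *probes* link states one at a time and keeps track of what every node has heard. Suppose the observer knows this up to the start of a mini-slot. At each site, it scans the links in increasing order of label, and again in decreasing order. On reaching an unprobed link, it probes the link if at least one of the two possible states would make one of its nodes send. In every case it then knows whether these nodes send and, if so, what they send. A scan stops once two sending nodes have been found or the labels are exhausted.

By (8), a listener's neighbors at any site are the nodes, other than itself, whose labels lie in an initial or final segment of $1,\dots,n$. The two scans determine whether this segment contains zero, one or several sending nodes. If there is exactly one, they also determine its message. So the observer knows what every listener hears, and can continue to the next mini-slot.

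After the $\tau$ mini-slots, the observer scans once more, with "send" meaning "transmit data on the labelled link". A successful link is the only transmitting labelled link at its site. Every successful labelled link has therefore been probed.

Let $\bar p=\min(p,1-p)$. Given all earlier probes, each probe finds a sending node with probability at least $\bar p$. A scan thus makes at most $2/\bar p$ probes in expectation, and the expected total is at most
$$(\tau+1)\cdot2J\cdot2/\bar p\le16h^2(\tau+1)/\bar p .$$

Until the observer first probes a link with label $i$, its actions depend only on the states of links with other labels. The event that label $i$ is ever probed is consequently independent of the event that $i$ is good. Removing the conditioning and using (9) and (10),
$$\frac12\le\sum_{i=1}^n\mathbb P(i\text{ is probed})\,\mathbb P(i\text{ is good})\le\frac{16h^2(\tau+1)}{\bar p}\,2^hp^{h^2}.$$
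Rearranging proves the theorem. ∎

Let $\tau^*(\epsilon,p)$ be the least computation time that suffices to attain the fraction $1-\epsilon$ on every geometric graph under secondary interference with $p$-reliable ON/OFF channels.

**Corollary 1:** There is an absolute constant $K$ such that, for $\epsilon\le1/K$ and $q=1-p$:

(a) if $p\le0.9$, then $\tau^*(\epsilon,p)=(1/p)^{\Theta(1/\epsilon^2)}$;

(b) if $K\epsilon\le q\le0.1$, then $\Omega(q/\epsilon^2)\le\log\tau^*(\epsilon,p)\le O(q\log(1/q)/\epsilon^2)$;

(c) if $q\le\epsilon/4$, then $\tau^*(\epsilon,p)=O(1)$.

*Proof:* The upper bounds are those of Theorem 1. Theorem 2 with $h=\lfloor1/(64\epsilon)\rfloor$ gives
$$\ln(\tau^*+1)\ge h^2\ln(1/p)-\ln(1/\bar p)-O(h).$$
In case (a), $\ln(1/\bar p)\le\ln(1/p)+\ln10$, and $\ln(1/p)$ is bounded away from $0$. In case (b), $\ln(1/p)\ge q$, $\ln(1/\bar p)\le\ln(1/\epsilon)=O(h)$, and $qh\ge K/128$. In both cases the first term dominates when $K$ is large. ∎

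Thus the optimal time rises from a constant to $\exp(\Omega(1/\epsilon))$ as the outage probability grows from $\epsilon/4$ to $K\epsilon$. Theorem 2 also shows that the dependence on $p$ cannot be removed. For $h=2$ and $p\to0$, its network has $\Delta=O(p^{-12})$, and the fixed fraction $127/128$ requires $\tau=\Omega(p^{-3})=\Omega(\Delta^{1/4})$.

## VI. MULTI-HOP SESSIONS

### A. Generalized System Model

Each session $i$ now follows a fixed route, and sessions may cross a link in either direction. Let $Q_{i,g}$ be the queue of session $i$ for its $g$th hop, taken to be $0$ beyond the last hop. External arrivals are i.i.d. and bounded, and join $Q_{i,1}$. Stability refers to all these queues, and $\Lambda$ is now a set of session rate vectors.

### B. Generalized Policy

We use the back-pressure weights of [18]. The *differential* of hop $(i,g)$ is $Q_{i,g}-Q_{i,g+1}$. The weight $W_l(Q)$ is the maximum of $0$ and the differentials of the hops that use link $l$.

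Both queues in a differential are held at end nodes of $l$, so they can be reported during preparation. The master computes the weights from the reports and announces a maximizing hop for each listed link. A scheduled link serves that hop, and stays silent if its weight is $0$. The extra work lengthens the epochs but leaves the computation time unchanged.

**Theorem 3:** For multi-hop sessions, under the network and channel assumptions of Theorem 1, this policy attains the fraction $1-\epsilon$ with the computation times in Theorem 1(a)–(c). These times do not depend on the number of sessions or the lengths of their routes.

*Proof:* If $\lambda\in\Lambda$, a stable policy carries rate $\lambda_i$ on every hop of session $i$. The argument for (1) then gives, for every fixed $Q$,
$$\sum_i\lambda_iQ_{i,1}=\sum_{i,g}\lambda_i(Q_{i,g}-Q_{i,g+1})\le\Phi(W(Q)).$$

Below, "constant" means independent of $Q$. Let $d_l(u)$ be the differential, in slot $u$, of the hop that link $l$ serves. The queue recursions give
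$$\|Q(u+1)\|^2-\|Q(u)\|^2\le2\sum_iQ_{i,1}(u)A_i(u)-2\sum_l\sigma_l(u)d_l(u)+\text{constant}.$$
For $t\le u<t+H$, every reported weight in use is within a constant of $W_l(Q(t))$. So is $d_l(u)$ whenever link $l$ transmits. The derivation of (5) and (6) therefore applies with weights $W(Q)$, and yields
$$\mathbb E\big[\|Q(t+H)\|^2-\|Q\|^2\mid\mathcal F_t\big]\le-\tfrac34\epsilon H\,\Phi(W(Q))+\text{constant}.$$

Each queue equals the sum of the differentials along the rest of its route. Hence $\|Q\|$ is at most a constant times $\max_lW_l(Q)$, and $\max_lW_l(Q)\le\Phi(W(Q))/p$. Lemma 4 gives stability. ∎

## VII. CONCLUSION

In geometric and quasi-geometric networks under secondary interference and $p$-reliable fading, any fraction below one of the maximum throughput region can be attained with a computation time that depends on neither the size nor the density of the network. For geometric networks with ON/OFF channels, $p\le0.9$, small $\epsilon$ and a control channel subject to collisions, the optimal time is $(1/p)^{\Theta(1/\epsilon^2)}$.

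The lower bound uses collisions, and does not apply to models in which all neighbors exchange messages simultaneously. The tradeoff in those models is not settled here. Neither is the logarithmic gap in Corollary 1(b), nor the best dependence of the queue lengths on the degree.

## APPENDIX

*Proof of Lemma 4:* Let $d_n=X_{n+1}-X_n$, with $|d_n|\le\kappa$. We have
$$X_{n+1}^3-X_n^3=\tfrac32X_n(X_{n+1}^2-X_n^2)+\tfrac32X_nd_n^2+d_n^3 .$$
The conditional expectation of this expression is at most
$$\tfrac32X_n(\beta-\gamma X_n)+\tfrac32\kappa^2X_n+\kappa^3\le\beta'-\gamma X_n^2$$
for a constant $\beta'$. Summing gives $\sum_{i<n}\mathbb EX_i^2=O(n)$. By partial summation, $\sum_{i\ge1}(1+\mathbb EX_i^2)/i^2<\infty$.

The martingale differences $M_i=X_{i+1}^2-\mathbb E[X_{i+1}^2\mid\mathcal F_i]$ satisfy $\mathbb EM_i^2=O(1+\mathbb EX_i^2)$. The strong law for martingales therefore gives $\frac1n\sum_{i<n}M_i\to0$ almost surely. Finally,
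$$0\le X_n^2\le\beta n-\gamma\sum_{i<n}X_i+\sum_{i<n}M_i ,$$
and dividing by $\gamma n$ proves the lemma. ∎
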